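# Robustness Forces an Exact Amount of Data Concentration: The Role of the Regular Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal, Sulam and Vidal showed that a data distribution admitting an $\ell_2$-robust classifier must concentrate on sets of small volume. Their volume bound depends on the classifier. We determine the optimal classifier-free bound, for data in a ball of $\mathbb R^n$, every attack size, and every number of classes $2\le K\le n+1$. The bound has a closed form and is attained by the normal cones of a regular simplex. For a fixed attack size, it is exponentially smaller in $n$ than the classifier-free bound implied by the earlier theorem. We deduce it from a new isoperimetric theorem for $K$ subsets of a sphere kept at a fixed positive distance from one another.

## 1 Introduction, Motivation and Contributions

Isoperimetric arguments show that adversarial examples cannot be avoided when the data are spread out [1, 2]. Pal, Sulam and Vidal [3] turned this into a necessary condition on the data. If a classifier $f$ on the unit ball is robust to perturbations of size $\epsilon$, then some class $k$ puts most of its mass on a set of volume at most $\mathrm{Vol}\{f=k\}\,e^{-n\epsilon}$.

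This leaves open how much concentration robustness really requires. The constant depends on the unknown classifier. Also, the data in [3] stay at distance $\epsilon$ from the boundary, and this assumption alone confines them to a fraction $(1-\epsilon)^n$ of the ball. The argument treats one class at a time, so it does not measure the space lost in keeping $K$ classes apart.

We compute this loss exactly. Our contributions are as follows.

1. In Section 2 we bound the geometric mean of the volumes on which the classes concentrate. The bound depends only on $n$, $K$, $\epsilon$ and the radius of the data.
2. In Section 3 we give a distribution with zero robust risk that attains the bound.
3. In Section 4 we solve the underlying problem on the sphere, for unequal class volumes as well as equal ones.

## 2 Existence of a Robust Classifier Implies Optimal Concentration

Let $\mathcal X=B(0,1)\subset\mathbb R^n$ with $n\ge2$, and let $\omega_n$ be its volume. Let $p$ be a distribution on $\mathcal X\times\{1,\dots,K\}$ whose class conditionals $q_k$ are supported in the closed ball $B(0,R)$, where $R\le1$. The setting of [3] is $R=1-\epsilon$.

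**Definition 2.1 (Robust Classifier [3]).** A classifier $f$ is $(\epsilon,\delta)$-robust if, with probability at least $1-\delta$ over $(x,y)\sim p$, it equals $y$ throughout $B(x,\epsilon)\cap\mathcal X$.

**Definition 2.2 (Joint Concentration).** The distribution $p$ is $(V,\delta)$-jointly concentrated if there are sets $S_1,\dots,S_K$ with
$$\sum_k p_Y(k)\,q_k(S_k)\ge1-\delta\qquad\text{and}\qquad\prod_k\mathrm{Vol}(S_k)^{1/K}\le V.$$

In particular, some $S_k$ then has volume at most $V$. For balanced classes, $q_k(S_k)\ge1-K\delta$ for every $k$.

**Theorem 2.1.** *Let $2\le K\le n+1$ and $0<2\frac{K-1}{K}\epsilon^2<R^2$. Let $g_1,\dots,g_K$ be jointly Gaussian, each standard, with pairwise correlation $1-2\epsilon^2/R^2$. If $p$ admits an $(\epsilon,\delta)$-robust classifier, then $p$ is $(V^*,\delta)$-jointly concentrated, where*
$$V^*=\frac{\omega_nR^n}{K}\cdot\frac{\mathbb E\,(\min_kg_k)_+^n}{\mathbb E\,(g_1)_+^n}\;\le\;\frac{\omega_n}{K}\Big(R^2-2\,\frac{K-1}{K}\,\epsilon^2\Big)^{n/2}.\tag{1}$$

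*Proof Sketch.* The regions on which the classifier robustly predicts different labels are $2\epsilon$ apart. Lifting them to the sphere $\mathbb S^{n+1}$ preserves relative volumes and does not reduce distances. Theorem 4.1 reduces the problem to an explicit family of sets, and Prékopa's theorem shows that its symmetric member is best. The details are in Appendix A. ∎

**Discussion on Theorem 2.1.**

- The proof in [3] bounds the volume of the $k$-th robust region by $\mathrm{Vol}\{f=k\}(1-\epsilon)^n$. Without knowledge of $f$, this gives $\omega_n(1-\epsilon)^n/K$ for the smallest volume or for the geometric mean. With $R=1-\epsilon$, the bound (1) multiplies this by at most $\exp(-\frac{K-1}{K}n\epsilon^2/R^2)$. For $n=3072$, $K=10$ and $\epsilon=0.1$, the factor is below $e^{-34}$.
- The case $K=2$ follows from classical spherical isoperimetry and has rate $(R^2-\epsilon^2)^{n/2}$. Treating all classes together multiplies $\epsilon^2$ by $2(K-1)/K$.
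- The bound has to be a joint one. A single class can fill most of the ball if the others are very small.
- The volume inequality applies to any subcollection of classes. So for arbitrary $K$ and $2\le j\le\min(K,n+1)$, the $j$-th largest robust region has volume at most the value of $V^*$ for $j$ classes.
- If $2\frac{K-1}{K}\epsilon^2\ge R^2$, applying (1) to smaller attack sizes shows that some robust region has volume zero.

## 3 Optimal Concentration Is Compatible with a Robust Classifier

**Example 3.1.** Let $a_1,\dots,a_K\in\mathbb R^n$ be the vertices of a regular simplex of side $2\epsilon$ centered at the origin. Take balanced classes, with $q_k$ uniform on
$$S_k^*=\{x\in B(0,R):\langle x-a_k,\,a_k-a_j\rangle\ge0\ \text{ for all }j\}.$$
Interior points of $S_k^*$ are farther than $\epsilon$ from each hyperplane $(a_k-a_j)^\perp$. Hence $f(x)=\arg\max_k\langle x,a_k\rangle$ is $(\epsilon,0)$-robust. Appendix A shows that $\mathrm{Vol}(S_k^*)=V^*$.

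Any set of full $q_k$-measure has volume at least $V^*$. Thus $V^*$ cannot be lowered in Theorem 2.1, for any admissible $n,K,\epsilon,R$.

**Implications for Impossibility Results.** Suppose every $q_k$ has density at most $M$. Our bound on the robust regions shows that, for every classifier, the geometric mean of the per-class robust accuracies is at most $MV^*$. So zero robust risk is impossible when $M<1/V^*$. Example 3.1 achieves it with $M=1/V^*$.

## 4 Separated Classes on the Sphere

Let $\mathbb S=\mathbb S^{n+1}\subset\mathbb R^{n+2}$, with geodesic distance $d$ and uniform probability measure $\sigma$. Closed sets $S_1,\dots,S_K$ are *$\theta$-separated* if $d(S_i,S_j)\ge\theta$ for $i\ne j$. Assume $0<\theta<\pi$ and $\cos\theta>-1/(K-1)$. Fix unit vectors $v_1,\dots,v_K$ at pairwise distance $\theta$. Their Gram matrix $G$ is positive definite.

For $r\in(0,\infty)^K$, define the *standard family*
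$$T_i(r)=\{x\in\mathbb S:\langle x-v_i,\,r_iv_i-r_jv_j\rangle\ge0\ \text{ for all }j\}.$$
It is $\theta$-separated because of the following fact. If $d(x,y)=\theta$ and $\nu=\beta x-y$ with $\beta>0$, then the caps
$$\{x':\langle x',\nu\rangle\ge\langle x,\nu\rangle\},\qquad\{y':\langle y',\nu\rangle\le\langle y,\nu\rangle\}\tag{2}$$
are at distance $\theta$. This distance is attained exactly when $\beta x'-y'=\nu$.

**Theorem 4.1.** *Let $2\le K\le n+1$ and $m_1,\dots,m_K\ge0$. Suppose some $\theta$-separated family has $\sigma(S_i)>m_i$ for all $i$. Among all such families, $\prod_i(\sigma(S_i)-m_i)$ attains its maximum at a standard family.*

Consequently, a vector of class volumes can be strictly exceeded by a $\theta$-separated family if and only if it can be strictly exceeded by a standard one.

*Proof Sketch.* We relax the problem to Lipschitz functions and find a maximizer invariant under the rotations of a plane. Comparing two second variations shows that, in the limit, the sets project to unions of convex polyhedra in the ball (Appendix B). We then move the facet normals toward those of a standard family. No class loses volume, and any junction that is not a simplex gives a strict gain. The motion can therefore be continued to its end (Appendix C). ∎

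## 5 Discussion and Related Work

The closest work is [3]. It was extended to sparse attacks in [4] and specialized to approximate Gaussian mixtures in [5]. The bounds in [1, 2] use isoperimetry for one set at a time. Gozlan and Herry [6] prove concentration inequalities for several separated sets in terms of higher eigenvalues. None of these works determines the extremal volumes.

Formally, the first-order term of Theorem 4.1 as $\theta\to0$ is the spherical multi-bubble problem, which asks for partitions of least perimeter. Milman and Neeman solved its Gaussian version [7] and developed a structure theory on the sphere [8]. The spherical problem was recently settled; see [9, 10]. For two sets, a perimeter inequality integrates to a result at positive distance. For three or more, neighborhoods of the separated sets do not form a partition, and that argument is unavailable. Our proof does not use the perimeter theorems.

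Several ideas come from earlier work:

- Folding along bisecting hyperplanes is due to White and Hutchings [11].
- Averaging second variations that are odd under a reflection, to obtain interfaces that are flat in projection, is due to Milman and Neeman [8].
- Our comparison of corner terms follows the principle of Slepian's inequality [12].
- Interpolating Gram matrices and differentiating volumes is a method from the Kneser–Poulsen problem [13].

What is new is their implementation at positive distance. This includes the variations of the relaxed problem, the identity (9), and the treatment of contacts between pieces that share no facet.

## 6 Conclusion and Future Work

We found the exact amount of concentration forced by $\ell_2$-robustness for up to $n+1$ classes. We have not proved that the extremal sets are unique. The exact value for $K>n+1$, and the corresponding problem for other norms, remain open here.

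## A Proof of Theorem 2.1

We first compute the standard volumes. The map $u\mapsto v_i-2\langle v_i,u\rangle u$ sends the hemisphere $\{\langle v_i,u\rangle>0\}$ bijectively onto $\mathbb S\setminus\{v_i\}$. It doubles the polar angle, so its Jacobian is $2^{n+1}\langle v_i,u\rangle^n$. The image of $u$ lies in $T_i(r)$ exactly when $r_i\langle v_i,u\rangle\le r_j\langle v_j,u\rangle$ for all $j$. For $g\sim N(0,G)$, this gives
$$W(r):=\sum_ir_i^n\,\sigma(T_i(r))=\frac{\mathbb E(\min_ir_ig_i)_+^n}{\mathbb E(g_1)_+^n}.$$

The function $(\min_ir_ig_i)_+^n$ is log-concave in $(\log r,g)$. Marginals of log-concave functions are log-concave [14], so $W$ is log-concave in $\log r$. It is also symmetric and homogeneous of degree $n$. Together with the AM–GM inequality, this gives
$$K\prod_i\big(r_i^n\sigma(T_i(r))\big)^{1/K}\le W(r)\le W(\mathbf 1)\prod_ir_i^{n/K}.$$
By Theorem 4.1 with $m=0$, every $\theta$-separated family therefore satisfies
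$$\prod_i\sigma(S_i)^{1/K}\le W(\mathbf 1)/K=\sigma(T_1(\mathbf 1)).\tag{3}$$

Now let $f$ be $(\epsilon,\delta)$-robust. Let $S_k$ be the closure of the set of $x\in B(0,R)$ such that $f=k$ on $B(x,\epsilon)\cap\mathcal X$. Then $\sum_kp_Y(k)q_k(S_k)\ge1-\delta$. Different $S_k$ are at least $2\epsilon$ apart, since otherwise some midpoint would receive two labels.

Write points of $\mathbb S$ as $(\bar x,z)\in\mathbb R^n\times\mathbb R^2$. Under $\sigma$, the coordinate $\bar x$ is uniform on the unit ball. The lifts $\{(\bar x,z):R\bar x\in S_k\}$ thus have measure $\mathrm{Vol}(S_k)/(\omega_nR^n)$. They are $\theta$-separated for $\cos\theta=1-2\epsilon^2/R^2$, so (3) gives the bound $V^*$.

The inequality in (1) holds because $\min_kg_k$ is at most the average of the $g_k$, whose variance is $1-2\frac{K-1}{K}\epsilon^2/R^2$. Finally, $S_k^*$ lifts to $T_k(\mathbf 1)$ with $v_k=(a_k/R,\sqrt{1-|a_k|^2/R^2},0)$, so its volume is $V^*$. ∎

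## B Proof of Theorem 4.1: Existence of a Flat Maximizer

A *maximizer* is a family attaining the supremum in Theorem 4.1. Two points of different classes at distance $\theta$ are *in contact*.

For $x=(\bar x,z)$ put $x_0=|z|$. Call a set or function *invariant* if rotations of $z$ preserve it. We view invariant sets as subsets of the hemisphere $\{(\bar x,x_0)\}$, which preserves distances between them. Through $\bar x$ we also view them as subsets of the closed unit ball, which turns $\sigma$ into normalized volume. The *equator* is $\{x_0=0\}$.

Given $r_i>0$ and $c_i\in\mathbb R^n$, define for $\zeta\in\mathbb R^n$
$$\ell_i(\zeta)=|\zeta+c_i|^2-r_i^2,\qquad x_i(\zeta)=r_i^{-1}\big(\zeta+c_i,\sqrt{-\ell_i(\zeta)}\big),\qquad d_{ij}=|r_iv_i-r_jv_j|.$$
Call the pair $i\ne j$ *tight* if $|c_i-c_j|=d_{ij}$. If $\ell_i(\zeta)=\ell_j(\zeta)\le0$, then $r_ix_i(\zeta)-r_jx_j(\zeta)=c_i-c_j$. In that case
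$$d(x_i(\zeta),x_j(\zeta))-\theta\ \text{ has the sign of }\ |c_i-c_j|-d_{ij}.\tag{4}$$

**Definition B.1.** An invariant maximizer is *flat* if, for some $(r,c)$, each $S_i$ equals $x_i(\overline{P_i})$ and the following hold.

- $P_i$ is the intersection of $\{\ell_i<0\}$ with a union of closed chambers of the arrangement of hyperplanes $\{\ell_j=\ell_l\}$, taken over tight pairs.
- Near each generic boundary point of $P_i$ in $\{\ell_i<0\}$, there is a $j$ tight with $i$ such that $P_i=\{\ell_i\ge\ell_j\}$ and $P_j=\{\ell_j\ge\ell_i\}$.

**Proposition B.1.** *A flat maximizer exists.*

The proof has six steps. Constants $C$ do not depend on the small parameter $\eta>0$.

**Step 1: Relaxation.** Put $h=\theta/2$. Fix a smooth $\chi_0$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, with $\chi_0'>0$ in between. Let $\chi(t)=\chi_0((t-h)/\eta)$. For 1-Lipschitz functions $\phi_{ij}=-\phi_{ji}$ on $\mathbb S$, set
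$$u_i=\prod_{j\ne i}\chi(\phi_{ij}),\qquad\mu_i=\int u_i\,d\sigma,\qquad J=\sum_i\log(\mu_i-m_i),$$
with $J=-\infty$ unless all $\mu_i>m_i$.

For a separated family, taking $\phi_{ij}=d(\cdot,S_j)-h$ for $i<j$ gives $u_i\ge1_{S_i}$. So $\sup e^J$ is at least the supremum in Theorem 4.1. By Arzelà–Ascoli, $J$ attains its maximum. At a maximum, $\lambda_i=1/(\mu_i-m_i)$ lies in $[1,C]$.

Let $\rho_{ij}=\partial u_i/\partial\phi_{ij}$ and $\rho_{ijl}=\partial^2u_i/\partial\phi_{ij}\partial\phi_{il}$. The sets $U_i=\{u_i>0\}$ are at pairwise distance at least $\theta-2\eta$. Put $W_{ij}=\{\rho_{ij}>0\}=U_i\cap\{\phi_{ij}<h\}$.

The 1-Lipschitz function
$$\tilde\phi(x)=\min_{y\in\overline{U_j}}\big[\max(\phi_{ij}(y),-h)+d(x,y)\big]$$
is at least $\phi_{ij}$, and substituting it for $\phi_{ij}$ leaves $u_j$ unchanged. By maximality, $\phi_{ij}=\tilde\phi$ on $W_{ij}$. There the minimizing $y$ has $d(x,y)\in[\theta-2\eta,\theta]$. The function $\tilde\phi$ is uniformly semiconcave on a neighborhood of $W_{ij}$ of fixed size. Where it exists in $W_{ij}$, the gradient $\nabla\phi_{ij}$ is the unit vector pointing away from $y$.

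**Step 2: Symmetry.** By Borsuk–Ulam, some hyperplane through the origin bisects the integrals of $u_1,\dots,u_{K-1}$. Keep all $\phi_{ij}$ on one side and extend them by reflection. This folding preserves the Lipschitz bound. Maximality forces $u_K$ to be bisected too, so both folds maximize $J$.

Since $K-1\le n$, we can fold again in a hyperplane orthogonal to the first. Choose coordinates so that the two normals span the $z$-plane. The functions are now even in $z$. Hence every hyperplane containing $\{z=0\}$ bisects all the $u_i$, and both folds across it maximize $J$.

Let $x\in W_{ij}$ be a differentiability point with $z\ne0$, and fold across the hyperplane of this kind through $x$. Both folds are semiconcave at $x$ by Step 1, so the angular derivative of $\phi_{ij}$ vanishes at $x$. Therefore $u_i$ is invariant, and so is $\min(\phi_{ij},h)$ on $U_i$. Averaging each $\phi_{ij}$ over rotations does not decrease any $u_i$. From now on the $\phi_{ij}$ are invariant.

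**Step 3: Measure estimates and first variation.** For $0<t\le1$ and fixed $\kappa'<1$,
$$\sigma(W_{ij}\cap\{x_0\le t\})\le C\eta t,\qquad\sigma\big(W_{ij}\cap W_{il}\cap\{|\nabla\phi_{ij}\cdot\nabla\phi_{il}|\le\kappa'\}\big)\le C\eta^2.\tag{5}$$

To see this, work in charts. Split each set into boundedly many pieces of small diameter on which the relevant gradients are nearly constant. For $x,x'$ in one piece, semiconcavity at both points shows that $\phi_{ij}(x')-\phi_{ij}(x)$ equals a fixed linear function of $x'-x$, up to a small multiple of $|x'-x|$. But $\phi_{ij}$ varies by at most $\eta$ on $W_{ij}$.

So each line parallel to the gradient meets the piece in a set of diameter $O(\eta)$. For the second set, the same holds for each plane parallel to the two gradients. Fubini's theorem gives (5), since the projection of $\{x_0\le t\}$ to a hyperplane has measure $O(t)$.

The 1-Lipschitz functions form a convex set, so $\phi_{ij}$ maximizes $\int\phi\,(\lambda_i\rho_{ij}-\lambda_j\rho_{ji})\,d\sigma$ among them. Adding constants shows that the two densities have equal mass. Kantorovich–Rubinstein duality gives a coupling $\pi_{ij}$ of $\lambda_i\rho_{ij}\sigma$ and $\lambda_j\rho_{ji}\sigma$ with
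$$\phi_{ij}(x)-\phi_{ij}(y)=d(x,y)\qquad\pi_{ij}\text{-a.e.}\tag{6}$$
Let $\pi_{ji}$ be its transpose. The masses are bounded by (5). For almost every such pair, $\nabla\phi_{ij}$ at both ends is the unit tangent of the arc from $y$ to $x$. By invariance, the $z$-components of $x$ and $y$ are positive multiples of each other.

**Step 4: Two families of variations.** Let $\gamma_{ij}$ be the unit-speed great circle with $\gamma_{ij}(h)=v_i$ and $\gamma_{ij}(-h)=v_j$. For $(a,w)\in\mathbb R^n\times\mathbb R^{n+2}$, put
$$H_{ij}(x,t)=\langle w,\gamma_{ij}(t)\rangle-\langle a,\bar x\rangle.$$
For a linear function $Z$ on the sphere, consider the vector field
$$(X,Y)=(H\nabla Z-Z\nabla_xH,\ Z\,\partial_tH)$$
on sphere $\times\,\mathbb R$. The Lie derivative of the metric $g_{\rm sphere}-dt^2$ along it is $-2Z\langle w,\gamma\rangle$ times that metric. Its flow for a short time $s$ therefore maps the graph of $\phi_{ij}$ to the graph of a 1-Lipschitz function $\phi_{ij}^s$. Also $\phi^s_{ji}=-\phi_{ij}^s$.

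The *odd* variation uses $Z=z_1$ on $\mathbb S$. The *even* variation uses $Z=x_0$ on $\mathbb S^n$: extend $\phi_{ij}$ evenly from the hemisphere, apply the flow, restrict, and lift back to $\mathbb S$.

In either case, evaluate at $t=\phi(x)$ and set
$$\psi=Y-X\cdot\nabla\phi,\qquad\dot\psi=(\partial_tY-\partial_tX\cdot\nabla\phi)\psi-X\cdot\nabla\psi.$$
At $s=0$ we have $\mu_i'=\sum_j\int\rho_{ij}\psi_{ij}\,d\sigma$ and
$$Q(a,w):=\sum_i\lambda_i\mu_i''=\sum_i\lambda_i\int\Big(\sum_{j,l}\rho_{ijl}\psi_{ij}\psi_{il}+\sum_j\rho_{ij}\dot\psi_{ij}\Big)d\sigma.\tag{7}$$
Here $-\int\rho X\cdot\nabla\psi$ means $\int\psi\,\mathrm{div}(\rho X)$.

For smooth $\phi$, these formulas follow from $\partial_s\phi^s=\psi$. After the integration by parts they contain only first derivatives of $\phi^s$. In the even case there is no boundary term, because the measure on the hemisphere has density proportional to $x_0$. Among 1-Lipschitz functions, $\phi^s$ depends continuously on $(s,\phi)$ in $W^{1,2}$. Smooth approximation thus shows that $\mu_i$ is always $C^2$ in $s$ and that (7) holds.

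Use superscripts $o$ and $e$ for the two variations. Write $z=x_0(\cos\alpha,\sin\alpha)$, and let $e_\alpha$ be the unit angular vector. Then
$$Y^o=\cos\alpha\,Y^e,\qquad X^o=\cos\alpha\,X^e-\sin\alpha\,He_\alpha,\qquad\psi^o=\cos\alpha\,\psi^e,$$
$$\mathrm{div}(\rho X^o)=\cos\alpha\,\big(\mathrm{div}(\rho X^e)-\rho H/x_0\big).$$
Averaging over $\alpha$ in (7) gives
$$Q^e-2Q^o=\sum_{i\ne j}\lambda_i\int\rho_{ij}\psi_{ij}^eH_{ij}/x_0\,d\sigma.$$

Along an arc satisfying (6), both $x_0$ and $H(x,\phi(x))$ solve $f''+f=0$, and $\psi^e$ is their Wronskian. Hence
$$\psi_{ij}^e(x)=-\psi_{ji}^e(y)=\frac{y_0H_{ij}(x)-x_0H_{ij}(y)}{\sin d(x,y)}.\tag{8}$$
It follows that
$$Q^e-2Q^o=\sum_{i<j}\int(\psi_{ij}^e)^2\,\frac{\sin d(x,y)}{x_0y_0}\,d\pi_{ij}.\tag{9}$$

The odd variation has $\mu_i'=0$. The condition $J''\le0$ therefore gives
$$Q^o\le0,\qquad Q^e\le\sum_i\Big(\sum_j\int\psi_{ij}^e\,d\pi_{ij}\Big)^2.\tag{10}$$

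**Step 5: The odd form almost vanishes.** We claim that
$$Q^o(a,w)\ge-C\eta|w|^2.\tag{11}$$
When $w=0$ the variation is a rotation, so $Q^o(a,0)=0$. Since $Q^o\le0$, it follows that $Q^o(a,w)=Q^o(0,w)$. It suffices to show that the trace in $w$ is at least $-C\eta$.

Let $Z=z_1$ and $Z_j'=\nabla Z\cdot\nabla\phi_{ij}$. We compare the variations $(0,w)$ with the rotations given by $H=-\langle a,x\rangle$, where now $a$ is any vector orthogonal to the $z_1$-axis. Their values of $\psi_{ij}$ are, respectively,
$$\langle w,\,Z\gamma_{ij}'-Z_j'\gamma_{ij}\rangle\qquad\text{and}\qquad-\langle a,\,Z\nabla\phi_{ij}-Z_j'x\rangle.$$
Summed over orthonormal bases, their values of $\dot\psi_{ij}$ are
$$ZZ_j'+\nabla Z\cdot\nabla Z_j'\qquad\text{and}\qquad\mathrm{div}(Z^2\nabla\phi_{ij}+Z_j'\nabla Z).$$
Rotations contribute zero to (7). Subtracting their sum and using $\Delta Z=-(n+1)Z$, we obtain
$$\mathrm{tr}_wQ^o=\sum_i\lambda_i\int\Big(\sum_{j,l}\rho_{ijl}D_{jl}-\sum_j\rho_{ij}\mathcal L\phi_{ij}\Big)d\sigma,$$
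where $\mathcal L=Z^2\Delta-nZ\,\nabla Z\cdot\nabla$ and
$$D_{jl}=\langle Z\gamma_{ij}'-Z_j'\gamma_{ij},\,Z\gamma_{il}'-Z_l'\gamma_{il}\rangle-Z^2\,\nabla\phi_{ij}\cdot\nabla\phi_{il}-Z_j'Z_l'.$$

*The $\mathcal L$-terms have a nonnegative total.* By semiconcavity, the singular part of $\mathcal L\phi_{ij}$ is nonpositive on $W_{ij}$. By Alexandrov's theorem, $\phi=\phi_{ij}$ is twice differentiable at both ends of $\pi_{ij}$-almost every pair. It is enough to show that $\mathcal L\phi(x)\le\mathcal L\phi(y)$ for such a pair.

Take a unit vector $e$ orthogonal to $x$ and $y$. Move these points along geodesics with velocities $Z(x)e$ and $Z(y)e$. The function $\phi(x)-\phi(y)-d(x,y)$ is at its maximum, so
$$Z(x)^2\nabla^2_{e,e}\phi(x)-Z(y)^2\nabla^2_{e,e}\phi(y)\le\frac{(Z(x)^2+Z(y)^2)\cos d-2Z(x)Z(y)}{\sin d}=\big[Z\,\nabla Z\cdot\nabla\phi\big]_y^x.$$
Sum over $n$ orthonormal choices of $e$. The Hessian vanishes in the remaining direction because $|\nabla\phi|=1$. This gives $\mathcal L\phi(x)\le\mathcal L\phi(y)$.

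*The $D$-terms total at least $-C\eta$.* We have $D_{jj}=0$ on $W_{ij}$. For $j\ne l$, we have $0\le\rho_{ijl}\le C\eta^{-2}$, and $\rho_{ijl}$ vanishes outside $W_{ij}\cap W_{il}$. Such terms occur only for $K\ge3$, and then
$$\kappa:=\langle\gamma_{ij}'(h),\gamma_{il}'(h)\rangle=\frac{\cos\theta}{1+\cos\theta}\in(-1,1).$$
On $W_{ij}\cap W_{il}$, put $\Theta=\kappa-\nabla\phi_{ij}\cdot\nabla\phi_{il}$. Both functions $\phi$ equal $h+O(\eta)$ there, so
$$D_{jl}\ge Z^2\Theta-C\eta|Z|-C\eta^2.$$

By Step 1, there is a point $x\cos\theta-\nabla\phi_{ij}\sin\theta+O(\eta)$ in $\overline{U_j}$, and likewise for $l$. These two points are at least $\theta-2\eta$ apart, so $\Theta\ge-C\eta$.

Fix $\delta_0\in(0,1+\kappa)$. Where $\Theta\ge\delta_0$, completing the square gives $D_{jl}\ge-C\eta^2$, and this set has measure $O(\eta)$. Where $\Theta<\delta_0$, we have $D_{jl}\ge-C\eta$, and this set has measure $O(\eta^2)$ by (5). This proves (11).

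**Step 6: The limit.** Let $\eta\to0$ along a subsequence on which $\lambda_i$ and $\pi_{ij}$ converge. The limit couplings live on pairs at distance $\theta$. By (5), their marginals give no mass to the equator.

The vector $b_i=\langle w,v_i\rangle$ is arbitrary in $\mathbb R^K$. Put
$$f_{ij}=y_0(b_i-\langle a,\bar x\rangle)-x_0(b_j-\langle a,\bar y\rangle).$$
Since $x_0y_0\le1$, passing to the limit in (8)–(11) gives
$$\sum_{i<j}\int f_{ij}^2\,d\pi_{ij}\le C\sum_i\Big(\sum_j\int f_{ij}\,d\pi_{ij}\Big)^2.\tag{12}$$

For $a=0$, the inner sums are $\sum_j(M_{ij}b_i-M_{ji}b_j)$, where $M_{ij}=\int y_0\,d\pi_{ij}$. Here $M_{ij}>0$ if and only if $M_{ji}>0$. This is the balance operator of a Markov chain that is irreducible on each component of its graph. It has a positive null vector, which we write as $(1/r_i)$. Its range consists of all vectors that sum to zero on each component.

By antisymmetry, the inner sums for $b=0$ and any $a$ lie in this range. So there is a linear map $a\mapsto b(a)$ for which the right side of (12) vanishes. Define $c_i$ by $r_ib_i(a)=\langle a,c_i\rangle$. Applying (12) to the null vector and then to $b(a)$ gives
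$$r_ix_0=r_jy_0,\qquad r_i\bar x-c_i=r_j\bar y-c_j\qquad\text{on }\operatorname{supp}\pi_{ij}.$$
Thus every pair in the support is $(x_i(\zeta),x_j(\zeta))$ with $\ell_i(\zeta)=\ell_j(\zeta)$. By (4), the pair $i,j$ is tight whenever $\pi_{ij}\ne0$.

By (5), the $u_i$ are bounded in $BV$ and take values in $\{0,1\}$ outside a set of measure $O(\eta)$. Along a further subsequence, they converge in $L^1$ to indicator functions. Also the $\overline{U_i}$ converge in Hausdorff distance to $\theta$-separated sets $S_i^\infty$. Let $S_i\subset S_i^\infty$ be the support of the $i$-th limit. By Step 1, $(S_i)$ is a maximizer.

Now pass to the limit in $\nabla u_i=\sum_j\rho_{ij}\nabla\phi_{ij}$. In the coordinate $\zeta$, the derivative of the limit is a sum of vectors $c_i-c_j$ times nonnegative measures. The $j$-th measure is supported where $\ell_i=\ell_j$ and $x_j(\zeta)\in S_j^\infty$. So the limit is constant on chambers, which defines $P_i$. Near each generic boundary point $\zeta$, we have $P_i=\{\ell_i\ge\ell_j\}$ for a tight $j$ with $x_j(\zeta)\in S_j^\infty$.

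The point $x_i(\zeta)$ is in contact with another class, since otherwise we could enlarge $S_i$. The contact point lies along the outward normal, so it is $x_j(\zeta)$. Being in $S_j^\infty$, it can only belong to $S_j$. Separation from $x_i(\zeta)$ then forces $P_j=\{\ell_j\ge\ell_i\}$ near $\zeta$. ∎

## C Proof of Theorem 4.1: From Flat to Standard

Fix a flat maximizer. A *regular simplex* is the spherical convex hull of points $y_i\in S_i$, from distinct classes, that are pairwise in contact. Single points count as regular simplices.

**Lemma C.1.** *Two regular simplices whose relative interiors meet have the same vertices.*

*Proof.* Suppose $\sum_ia_iy_i=\sum_ia_i'y_i'$, where the coefficients are positive for the classes present and zero for the others. Separation gives
$$0=\Big|\sum a_iy_i-\sum a_i'y_i'\Big|^2\ge(a-a')^\top G(a-a')+\sum_ia_ia_i'|y_i-y_i'|^2.$$
Since $G$ is positive definite, $a=a'$ and $y_i=y_i'$. ∎

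Suppose $x\in S_i$ is off the equator and in contact with $y$. Then $x$ maximizes $\langle\cdot,y\rangle$ on $S_i$. So every direction $\xi\in\mathbb R^n$ pointing into $S_i$ at $\bar x$ satisfies
$$\langle\xi,\,(y_0/x_0)\bar x-\bar y\rangle\ge0.\tag{13}$$
Take $x=x_i(\zeta)$ and $y=x_j(\zeta)$. This shows that, near $\zeta$, the set $P_i$ lies on the inner side of each of its facets through $\zeta$. So $P_i$ is locally convex, and its finitely many components are convex. We call the closures of their images under $x_i$ *cells*.

For a set $I$ of classes, write $\ell_I=\max_{i\in I}\ell_i$. A *sheet* is a collection of cells of the form $A_i=x_i(\{\ell_i=\ell_I\le0\})$, $i\in I$, where the functions $\ell_i$ are distinct.

**Lemma C.2.** *Each cell belongs to exactly one sheet.*

*Proof.* Follow a generic path from a point of $P_i$, carrying the label $i$. On leaving $P_i$ through a facet shared with $P_j$, switch to the label $j$. This $j$ is unique, because the contact point is determined by the facet.

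Let $\Lambda$ be the value of $\ell_{\rm label}$ along the path. The rule is reversible and applies as long as $\Lambda<0$. On a segment, $\Lambda-|\zeta|^2$ is convex and piecewise affine, with a strict corner at each switch.

We first check that a small loop around a flat of codimension two restores the label. Near a point $\zeta$ of this flat lying on no smaller flat, each relevant $P_i$ is one convex sector. Keep circling until the sequence of labels closes up. The labels in the cycle are distinct, and a cycle of one or two labels makes one turn.

For a longer cycle, the corresponding $c_i$ form a closed planar polygon whose exterior angles are the sector angles. After translation by $(\zeta,\sqrt{-\Lambda})$ and radial projection, its edges are regular simplices. By Lemma C.1 the polygon is simple. Its total turning is therefore $2\pi$, so again the cycle makes one turn.

Now fix a generic $\zeta_0$ in the given component. Transport labels along generic rays from $\zeta_0$ until $\Lambda=0$, and let $I$ be the set of labels met. Let $\zeta_1,\zeta_2$ be generic points so reached. The triangle $\zeta_0\zeta_1\zeta_2$ avoids all flats of codimension three.

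The labelling extends consistently over this triangle. Indeed, suppose it extends over all copies scaled about $\zeta_0$ by factors $t<t_0$. There $\Lambda$ is convex, so its values at the vertices bound it away from zero. The loop property and compactness then extend it over a neighborhood of the copy with factor $t_0$.

If $i$ is the label of $\zeta_1$, convexity on $[\zeta_1,\zeta_2]$ gives $\Lambda(\zeta_2)\ge\ell_i(\zeta_2)$. The inequality is strict when the two labels differ. Hence $\Lambda=\ell_I$, all generic points of $\{\ell_I<0\}$ are reached, and the label is the maximizing index. Labels change only on leaving $P_i$, so each $\{\ell_i=\ell_I<0\}$ is a whole component. The sheet is unique because it consists of the cells reachable through shared facets. ∎

A *face* of a sheet is a nonempty set of all points of $\{\ell_I<0\}$ with a given set $I'$ of maximizing indices. We identify it with the corresponding face of each $A_i$, $i\in I'$. For $\zeta$ in the face, let $\Pi(\zeta)$ be the spherical hull of the points $x_i(\zeta)$, $i\in I'$.

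This is a radial projection of a translate of $\mathrm{conv}\{c_i:i\in I'\}$, whose dimension is the codimension of the face. Each $c_i$ is a vertex, since $A_i$ has interior. Each edge corresponds to a facet, so it is tight. Call the face *singular* if some pair in $I'$ is not tight. Otherwise $\Pi(\zeta)$ is a regular simplex.

A singular face of codimension $k$ has $|I'|\ge k+2$, so $2\le k\le n-1$. If singular faces exist, **let $k$ be their least codimension over all sheets.**

**Lemma C.3.** *Distinct cells are disjoint. Let $x\in A$ and $y\in A'$ be in contact. Then there is $\nu=\beta x-y$, with $\beta>0$ and $\nu_0=0$, such that $A$ and $A'$ lie in the caps (2). It can be chosen so that the face $F$ of $A$ minimizing $\langle\cdot,\nu\rangle$ contains points off the equator.*

*Proof.* Moving an equatorial point a distance $t$ into the interior of its cell raises its last coordinate to order $\sqrt t$. Separation therefore rules out exactly one of $x_0,y_0$ being zero. If both are positive, take $\beta=y_0/x_0$ and use (13) and convexity.

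Suppose $x_0=y_0=0$. For non-equatorial $x'\in A$ and $y'\in A'$, put $\xi=\bar x-\bar x'$ and $\xi'=\bar y-\bar y'$. Separation of $\bar x-t\xi$ and $\bar y-t'\xi'$ gives, to first order,
$$2\sqrt{tt'\langle\xi,x\rangle\langle\xi',y\rangle}\le t\langle\xi,y\rangle+t'\langle\xi',x\rangle\qquad(t,t'\ge0).$$
So both ratios below are positive, and
$$\frac{\langle\xi,y\rangle}{\langle\xi,x\rangle}\cdot\frac{\langle\xi',x\rangle}{\langle\xi',y\rangle}\ge1.\tag{14}$$
Let $\beta$ be the infimum of the first ratio. It is attained, being the value of a bounded linear program over the tangent cone of the polyhedron defining $A$. By (14), this $\beta$ has the required properties.

It remains to show that two cells $A_i,A''$ of class $i$ cannot share an equatorial point $x$. Take any facet of $A_i$ through $x$, shared with $A_j$. Apply (14) to $A''$ and $A_j$, with $\xi'$ along this facet. The second ratio equals $r_j/r_i$, so $A''$ lies on the inner side of the facet. Thus $A''\subset A_i$ near $x$, which is impossible. ∎

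Call two cells *linked* if they lie in one sheet and their classes are tight.

**Lemma C.4.** *In Lemma C.3, suppose $A,A'$ are not linked. Then $F$ is singular. If $F$ has codimension $k$, the points of $F$ in contact with $A'$ form a null subset of $F$.*

*Proof.* Let $A=A_i$. The vector $\nu$ is a nonnegative combination of the vectors $c_i-c_j=r_ix-r_jx_j(\zeta)$, where $j$ ranges over the indices of $F$ and $x=x_i(\zeta)$. So the arc from $x$ to $y=\beta x-\nu$ starts inside the hull $\Pi$ of these points $x_j(\zeta)$. If $\Pi$ were a regular simplex, Lemma C.1 would make $y$ one of its vertices. The cells would then be linked. So $F$ is singular.

Suppose $F$ has codimension $k$ and the contact set has positive measure in $F$. The map $x\mapsto\beta x-\nu$ sends a subset of positive measure into a single face $F'$ of $A'$. Choose $x$ in this subset, off the equator and in the relative interior of $F$.

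The face $F'$ contains the directions of $F$. It is singular by the first paragraph with the roles reversed. By minimality of $k$, it has codimension $k$ and is parallel to $F$. Since $\nu\in F^\perp$, the polytopes $\Pi$ at $x$ and $\Pi'$ at $y$ span the same space $\mathbb Rx+F^\perp$. Again by minimality, all their proper faces are regular simplices.

By Lemma C.1, the open arc $xy$ meets neither $\partial\Pi$ nor $\partial\Pi'$, as the cells are not linked. So it lies inside both polytopes, and
$$x\in\partial\Pi\cap\Pi',\qquad y\in\partial\Pi'\cap\Pi.$$
The two boundaries must meet. Otherwise the connected set $\partial\Pi$, and hence $\Pi$, would lie in the interior of $\Pi'$, contradicting $y\in\Pi$.

By Lemma C.1 the polytopes share a vertex. A vertex determines its cell, its sheet and the point $\zeta$, so $\Pi=\Pi'$. Then $x,y$ are vertices of $\Pi$ at distance $\theta$. By (4) the cells are linked, a contradiction. ∎

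**Deforming a sheet.** For a sheet with index set $I$ and $\tau=s^2\in[0,1]$, choose $c_i(\tau)\in\mathbb R^n$ with
$$|c_i(\tau)-c_j(\tau)|^2=(1-\tau)|c_i-c_j|^2+\tau d_{ij}^2.$$
This interpolates two Gram matrices of difference vectors, and it is realizable because $|I|\le n+1$. The interpolated matrix has least eigenvalue at least a positive multiple of $\tau$. In particular, the points are affinely independent for $\tau>0$.

Let $E$ be the span of the $c_i-c_j$. Take a Cholesky factorization, listing first difference vectors that form a basis of $E$. The Schur complement is $\tau$ times a smooth positive definite matrix. So we can choose the points smooth in $s$, with
$$c_i(\tau)=c_i+s\,c_i^\perp+O(s^2),\qquad c_i^\perp\perp E.\tag{15}$$

Define
$$A_i(\tau)=\{|\bar x|\le1:\langle\bar x,c_i(\tau)-c_j(\tau)\rangle\ge r_i-r_j\cos\theta\ \text{ for all }j\in I\text{ tight with }i\},$$
where tightness refers to $\tau=0$. Then $A_i(0)=A_i$, and linked cells remain $\theta$-separated by (2).

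Let $\nu_j=(c_i(\tau)-c_j(\tau))/d_{ij}$ be the unit inward normals of $A_i(\tau)$. Write $F_j$ for its facets, $F_{jl}=F_j\cap F_l$, and $\Gamma_{jl}=\langle\nu_j,\nu_l\rangle$. For $\tau>0$, the derivative of the volume is $\sum_j\int_{F_j}\langle\dot\nu_j,\bar x\rangle$. Apply the divergence theorem in $F_j$ to the tangent field $\frac12(1-|\bar x|^2)\dot\nu_j$. This gives
$$\frac{d}{d\tau}\mathrm{Vol}A_i(\tau)=\sum_{j<l}\frac{\dot\Gamma_{jl}}{\sqrt{1-\Gamma_{jl}^2}}\int_{F_{jl}}\frac{1-|\bar x|^2}{2},\qquad\dot\Gamma_{jl}=\frac{|c_j-c_l|^2-d_{jl}^2}{2d_{ij}d_{il}}.\tag{16}$$

Suppose $F_{jl}$ is nonempty for arbitrarily small $\tau$. By compactness, at $\tau=0$ some $\zeta$ has $\ell_j=\ell_l=\ell_I\le0$. Separation and (4) then give $\dot\Gamma_{jl}\ge0$. Hence **no cell loses volume for small $\tau$.**

**Lemma C.5.** *There are no singular faces.*

*Proof.* Otherwise, deform a sheet containing a singular face of codimension $k$, and leave the other cells fixed. We show that this gains volume of order $s^k$, while restoring separation costs $o(s^k)$.

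*The gain.* On the indices of the singular face, the graph of tight pairs is connected and not complete. So there are indices $i,j,l$ with $ij$ and $il$ tight but $jl$ not tight. By (4), $\dot\Gamma_{jl}>0$.

Choose a point $\bar x^*$ of this face of $A_i$, inside the open ball. Projecting it onto $E$ keeps it in the face, so assume $\bar x^*\in E$. Let $N$ be the number of constraints of $A_i(0)$ that are active at $\bar x^*$. By (15), their slacks at $\bar x^*$ are $O(s^2)$ at time $\tau$.

The affine map sending $\bar x$ to these $N$ slacks has least singular value at least $s/C$. It has rank $k$ at $s=0$, so its Jacobian is $O(s^{N-k})$. Prescribe slack zero for $j,l$, and any slacks in $[0,\delta_0s]$ for the other $N-2$ constraints. For small fixed $\delta_0$, each resulting fiber passes within $C(\delta_0+s)$ of $\bar x^*$. It therefore has measure bounded below in a fixed small neighborhood of $\bar x^*$, where all remaining constraints hold.

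By the coarea formula, the $jl$-term of (16) is at least
$$s^{N-2}/(Cs^{N-k})=s^{k-2}/C.$$
Integrating in $\tau=s^2$ shows that $A_i$ gains volume at least $s^k/C$.

*The cost.* Consider each unlinked pair $A,A'$ of different classes, with $A$ in the deformed sheet. Delete from $A(\tau)$ the points closer than $\theta$ to $A'(\tau)$. If $d(A,A')>\theta$, nothing is deleted for small $\tau$. Otherwise take $\nu$ and $F$ from Lemma C.3.

Points of $A(\tau)$ violate the constraints of $A$ by $O(s)$. Since $A$ is convex with nonempty interior, they lie within $O(s)$ of $A$ in the ball. The same holds for $A'$. By (2), every deleted point satisfies $\langle\cdot,\nu\rangle\le\langle x,\nu\rangle+O(s)$.

Since $F$ meets the open ball, it also minimizes $\langle\cdot,\nu\rangle$ over the polyhedron defining $A$. On a polyhedron, a linear function grows at least linearly with the distance from its minimizing face. So the deleted points lie within $O(s)$ of the affine hull of $F$. By compactness, they also lie within $o(1)$ of the contact set. Lemma C.4 shows that their volume is $o(s^k)$.

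Cells of the same class remain disjoint for small $\tau$. We obtain a $\theta$-separated family in which one class gains order $s^k$ and each other class loses at most $o(s^k)$. This contradicts maximality. ∎

**Lemma C.6.** *A flat maximizer is a single sheet containing all $K$ classes. Classes that are not tight are at distance greater than $\theta$.*

*Proof.* Fix a sheet and a non-equatorial point $y$ of any class. Maximize $\langle y,(\zeta,t)\rangle$ over the convex body $\{\ell_I(\zeta)+t^2\le0\}$. The Lagrange conditions give $t>0$ and $y\in\Pi(\zeta)$. By Lemma C.5 this is a regular simplex, and by Lemma C.1 the point $y$ is one of its vertices. So every cell belongs to this sheet. The second statement follows from Lemmas C.4 and C.5. ∎

**Completion of the proof.** Deform the single sheet of the maximizer from Proposition B.1. The set of $\tau\in[0,1]$ for which $(A_i(\tau))$ is a maximizer is closed. Indeed, the volumes are continuous, and every interior point of a limit cell eventually belongs to the approximating cells. Let $\tau^*$ be the largest such $\tau$.

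The maximizer at $\tau^*$ is flat, with parameters $(r,c(\tau^*))$. This is known if $\tau^*=0$, so suppose $\tau^*>0$. As in Step 6, a generic point $x_i(\zeta)$ of the $j$-th facet of $A_i(\tau^*)$ is in contact with $x_j(\zeta)$, which must lie in some class $l$. By (13), for almost every such $\zeta$ it lies on a facet of $A_l(\tau^*)$ whose inward normal has direction $c_j(\tau^*)-c_i(\tau^*)$. Affine independence forces $l=j$, as Definition B.1 requires.

Suppose $\tau^*<1$. The tight pairs at $\tau^*$ are the original ones. So the deformation starting from $\tau^*$ continues the same path, up to rotation and reparametrization. Tight pairs stay separated by (2). The other pairs stay separated for a short time by Lemma C.6, and no cell loses volume by (16). This contradicts the choice of $\tau^*$.

Hence $\tau^*=1$. Now every pair is tight, and the points $c_i(1)$ are congruent to the points $r_iv_i$. By Lemma C.6, the $i$-th class is
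$$\{x\in\mathbb S:\langle\bar x,c_i(1)-c_j(1)\rangle\ge r_i-r_j\cos\theta\ \text{ for all }j\ne i\}.$$
Up to one isometry of $\mathbb S$, these are the sets $T_i(r)$. ∎
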